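\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}

\title{\LARGE \bf Passivity Compensation over Delayed and Lossy Channels:\\ A Distributed Consensus Condition and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output consensus of heterogeneous scalar input-feedforward passive (IFP) agents with sector-bounded nonlinear couplings on a connected undirected graph. The distributed condition of Su, Khong and Su for this problem assumes instantaneous communication, and an arbitrarily small delay can invalidate it. We realise each coupling by a dynamic wave-variable link with the same steady state, and prove input-output consensus under a weaker distributed condition, in which each link shares its passivity surplus between its two agents. The result allows arbitrary unknown constant delays, buffered sampling and packet loss with bounded gaps, and independent noise in the two directions of a link. If a bound on the delays is known, the centralised delay-free condition suffices. For linear couplings, both results have converses among time-invariant protocols that reproduce the coupling on constant signals and, with periodic messages, on slow sinusoids. In this class, consensus for all delays and all agents with given indices is achievable if and only if the delay-free condition holds and the surplus can be shared so that no agent is left short.
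\end{abstract}

\section{Introduction}
Passivity indices measure how far a system is from being passive, and in a feedback loop a shortage in one component can be paid for by a surplus in the other \cite{DV}. In a diffusively coupled network, the components are the agents and the links. Passive agents synchronise at any coupling gain \cite{CS06}, whereas agents that are only input-feedforward passive (IFP) rely on the links to supply what they lack.

Several conditions quantify this compensation. For linear couplings on strongly connected digraphs, Proskurnikov and Mazo \cite{PM} require the shortage of each agent times its weighted degree to be less than $1/2$, and a centralised condition is given in \cite{LSC}. Su, Khong and Su \cite[Theorem 2]{SKS} treat noise and sector-bounded couplings on undirected graphs. They prove input-output (IO) consensus when every link satisfies
\begin{equation}\label{eq:old}
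\frac{1}{\oa_{ij}}+\nu_i+\nu_j-(r_i-1)|\nu_i|-(r_j-1)|\nu_j|>0,
\end{equation}
where $\nu_i$ is the index of agent $i$, $r_i$ is its degree and $\oa_{ij}$ is the upper sector bound. A weighted form of \eqref{eq:old} underlies the plug-and-play results of \cite{SKS2}. These conditions assume that the outputs of neighbours are available instantly. The standard remedy for delay is the wave, or scattering, transformation \cite{AS,NS91}. It has been used to synchronise passive agents \cite{CS06b,YA}, and it has been extended to non-passive systems in a single loop \cite{HMB}. We know of no result that determines how much passivity compensation survives delay in a network.

In this work, we answer this question for scalar agents on connected undirected graphs. Two conditions arise. The first, (C1), is the centralised matrix inequality used in the proof of \cite[Theorem 2]{SKS}. The second, (C2), asks each link to divide its surplus $1/\oa_{ij}$ into two shares so that every agent passes a test on its own shares. The strict form of (C2) is distributed, implies (C1), and is strictly weaker than \eqref{eq:old}. We replace the static coupling by a dynamic link with the same steady state, and prove IO consensus under delay, buffered sampling, packet loss and channel noise. With a known bound on the delay, (C1) suffices, so the admissible gains are those of the delay-free analysis. Without such a bound, (C1) and (C2) suffice. For linear couplings, these conditions are also necessary for every protocol that is faithful in the sense of Definition~\ref{def:faithful}, even if it is nonlinear or dynamic.

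The link is built from known parts: wave variables and wave filters \cite{AS,NS91}, transmission of the wave integral \cite{NS98}, and passive sampling \cite{SSVF}. The converse uses the time-shifting argument of clock synchronisation \cite{LL} and the classical replacement of delays by free phases \cite{HIT}. Lemma~\ref{lem:phase} is similar in spirit to the characterisation of diagonal dominance by graph covers in \cite{RT}. Our contribution is the two thresholds, together with the estimate (Lemma~\ref{lem:channel}) that lets one link design attain both.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:mot} gives two examples of failure under delay. Section~\ref{sec:prob} describes the problem. Subsection~\ref{sec:nec} proves necessity and Subsection~\ref{sec:suf} proves sufficiency. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
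We write $\ii$ for the imaginary unit, $\mathbf 1$ for a vector of ones, and $A^*$ and $\|A\|$ for the conjugate transpose and the spectral norm of a matrix. The symbols $\succ0$ and $\succcurlyeq0$ mean positive definite and positive semi-definite. Signals on $[0,\infty)$ belong to $\Ltwo$ if they are square integrable, and to $\Ltwoe$ if they are so on bounded intervals. We set $\langle x,y\rangle_T:=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2:=\langle x,x\rangle_T$, and omit the subscript when $T=\infty$.

\subsection{Graph Theory}
Throughout, $\mathcal G=(\mathcal N,\mathcal E)$ is a simple connected undirected graph with $n\ge2$ nodes and $p$ links. The set $\mathcal E$ contains both ordered pairs of each link, and node $i$ has the neighbour set $\mathcal N_i$ of size $r_i$. We orient the links and write $k\sim(i,j)$ if link $k$ has positive end $i$ and negative end $j$. For $\phi\in\mathbb R^p$, let $D_\phi\in\mathbb C^{n\times p}$ be the matrix whose column $k\sim(i,j)$ has $1$ in row $i$, $-e^{\ii\phi_k}$ in row $j$, and zeros elsewhere. Then $D:=D_0$ is the incidence matrix.

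\subsection{Passivity}
\begin{definition}[\cite{DV}]
A causal operator $H:\Ltwoe\to\Ltwoe$ is $\nu$-IFP if, for some $\beta\in\mathbb R$,
\[
\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\beta,\quad\forall u\in\Ltwoe,\ \forall T\ge0.
\]
\end{definition}
As in \cite{SKS}, the operator may be nonlinear or time-varying, and $\beta$ accounts for its initial energy.

\section{Motivating Examples}\label{sec:mot}
Both examples use delayed outputs directly:
\begin{equation}\label{eq:direct}
u_i(t)=-\alpha\sum_{j\in\mathcal N_i}\big(y_i(t)-y_j(t-\tau)\big).
\end{equation}

\subsection{A two-agent network}
Let $\alpha=1$, and let the agents be the constant gains $H_1=-3/4$ and $H_2=1$. Condition \eqref{eq:old} holds. However, \eqref{eq:direct} gives $y_1(t)=-3y_2(t-\tau)$ and $y_2(t)=y_1(t-\tau)/2$. For any $\tau>0$, the disagreement is multiplied by $-3/2$ every $2\tau$ seconds. The law itself must therefore be changed if \eqref{eq:old} is to remain valid under delay.

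\subsection{A three-agent network}
Place the gains $H_1=-1$ and $H_2=H_3=2$ on a triangle. Without delay, $u_1+u_2+u_3=0$, and so $\sum_iu_iy_i=(u_2-u_3)^2\ge0$. Agents 2 and 3 thus cover the shortage of agent 1 at every gain $\alpha$. With delay, consider signals with $y_2=y_3$ and $y_i(t-\tau)=-y_i(t)$. They solve \eqref{eq:direct} when
\[
y_1=2\alpha(y_1+y_2),\qquad y_2=-2\alpha(y_1+3y_2).
\]
At $\alpha=(1+\sqrt3)/4$, this has a solution with $y_1\neq y_2$.

We shall see that a better link removes the first failure, while above the gain $(1+\sqrt3)/4$ no faithful protocol can protect the triangle against all delays.

\section{Problem Formulation}\label{sec:prob}
The agents are scalar $\nu_i$-IFP systems $y_i=H_iu_i$ with constants $\beta_i$. The couplings are Borel functions with $\vartheta_{ij}(0)=0$, $\vartheta_{ji}(-x)=-\vartheta_{ij}(x)$ and
\[
0<\ua_{ij}\le\vartheta_{ij}(x)/x\le\oa_{ij}<\infty,\quad x\ne0,
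\]
where the bounds are symmetric in $i$ and $j$.

Agent $i$ runs a \emph{terminal} $(i,j)$ for each neighbour $j$. The terminal reads the measurement $\tilde y_{ij}=y_i+w_{ij}$, exchanges messages with terminal $(j,i)$, and produces $v_{ij}\in\Ltwoe$. The input of the agent is
\begin{equation}\label{eq:u}
u_i=-\sum_{j\in\mathcal N_i}v_{ij}.
\end{equation}
The network of \cite{SKS} is obtained from the diffusive law
\begin{equation}\label{eq:diff}
v_{ij}=\vartheta_{ij}(\tilde y_{ij}-\tilde y_{ji}).
\end{equation}

A \emph{protocol} specifies the possible trajectories of each terminal on $[0,\infty)$. A trajectory consists of the measurement, the received message, the sent message and $v_{ij}$. Messages may take values in any set. The channel from $j$ to $i$ is a \emph{pure delay} $\tau_{ij}$ if the message received at time $t\ge\tau_{ij}$ is the one sent at $t-\tau_{ij}$, and it is \emph{ideal} if moreover $\tau_{ij}=0$. Subsection~\ref{sec:suf} also allows sampling and additive channel noise $e_{ij}$. The initial condition comprises the terminal states and the messages in transit at $t=0$. Let $Y$ stack the $y_i$, and let $V$, $W$, $E$ stack the $v_{ij}$, $w_{ij}$, $e_{ij}$ over $\mathcal E$.

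\begin{definition}\label{def:io}
The network achieves IO consensus if there are $\rho>0$ and, for each initial condition, $\sigma\ge0$ such that every solution in $\Ltwoe$ satisfies
\begin{equation}\label{eq:io}
\|D^\top Y\|_T\le\rho(\|W\|_T+\|E\|_T)+\sigma
\end{equation}
for all $W,E\in\Ltwoe$ and $T\ge0$.
\end{definition}

As in \cite{SKS}, we do not study existence of solutions. Some requirement must tie a protocol to \eqref{eq:diff}, since otherwise one could simply lower the gains. The following one concerns only the behaviour over ideal channels.

\begin{definition}\label{def:faithful}
Let $\vartheta_{ij}(x)=\oa_{ij}x$. A protocol is \emph{faithful} if every link has the following properties.
\begin{enumerate}
\item[(F1)] Advancing a trajectory of a terminal in time gives another trajectory of that terminal.
\item[(F2)] Over ideal channels, any two constant measurements admit a trajectory satisfying \eqref{eq:diff} at both terminals.
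\item[(F3)] Let $a,a'\in\mathbb C$. Over ideal channels and for all small $\omega>0$, the measurements $\mathrm{Re}(ae^{\ii\omega t})$ and $\mathrm{Re}(a'e^{\ii\omega t})$ admit a $2\pi/\omega$-periodic trajectory, messages included. Its root-mean-square (rms) error in \eqref{eq:diff} tends to zero at both terminals as $\omega\to0$.
\end{enumerate}
\end{definition}

Our goal is to find the indices and gains for which a protocol can guarantee \eqref{eq:io} for all agents, with and without a known bound on the delays.

\section{Main Results}
\subsection{Limits of Passivity Compensation Under Delay}\label{sec:nec}
Let $\Xi:=\mathrm{diag}\{\nu_i\}$, let $\Lambda$ be diagonal with $k$th entry $1/\oa_{ij}$ for $k\sim(i,j)$, and set
\[
K_\phi:=\Lambda+D_\phi^*\Xi D_\phi .
\]
We call real numbers $\lambda_{ij}$, $(i,j)\in\mathcal E$, \emph{shares} if $\lambda_{ij}+\lambda_{ji}=1/\oa_{ij}$. A share may be negative. Agent $i$ forms the $r_i\times r_i$ matrix
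\[
M_i:=\mathrm{diag}\{\lambda_{ij}:j\in\mathcal N_i\}+\nu_i\mathbf 1\mathbf 1^\top,
\]
and $M:=\mathrm{diag}\{M_1,\dots,M_n\}$. The two conditions are:
\begin{enumerate}
\item[(C1)] $K_0=\Lambda+D^\top\Xi D\succ0$;
\item[(C2)] there are shares with $M_i\succcurlyeq0$ for every $i$.
\end{enumerate}
For $V\in\mathbb C^{2p}$, we have
\begin{equation}\label{eq:M}
V^*MV=\sum_{(i,j)\in\mathcal E}\lambda_{ij}|v_{ij}|^2+\sum_{i}\nu_i\Big|\sum_{j\in\mathcal N_i}v_{ij}\Big|^2 .
\end{equation}
In particular, if $v_{ij}=a_k$ and $v_{ji}=-e^{\ii\phi_k}a_k$ for all $k\sim(i,j)$, then
\begin{equation}\label{eq:MK}
V^*MV=a^*K_\phi a .
\end{equation}
Hence the distributed test $M_i\succ0$, $i\in\mathcal N$, implies both (C1) and (C2).

The converse needs two lemmas. The first shows that (C2) is exactly the condition for compensation to survive all phase shifts on the links.

\begin{lemma}\label{lem:phase}
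Condition (C2) holds if and only if $K_\phi\succcurlyeq0$ for all $\phi\in\mathbb R^p$.
\end{lemma}
\begin{proof}
The ``only if'' part follows from \eqref{eq:MK}. For the other part, work in the space of real symmetric matrices with the block structure of $M$. Let $\mathcal C$ be its positive semi-definite cone, and let $\mathcal D$ be the subspace of diagonal matrices whose entries at $(i,j)$ and $(j,i)$ are opposite. Fix any shares. Then (C2) says that $M\in\mathcal C+\mathcal D$. This convex cone is closed: elements of $\mathcal D$ have zero trace, so along a convergent sequence the components in $\mathcal C$ stay bounded.

If (C2) fails, separation gives $X=\mathrm{diag}\{X_i\}\succcurlyeq0$, orthogonal to $\mathcal D$, with $\mathrm{tr}(XM)<0$. Write $X_i$ as the Gram matrix of vectors $z_{ij}$, $j\in\mathcal N_i$. Orthogonality to $\mathcal D$ means that $|z_{ij}|=|z_{ji}|$.

For each $i$, there are complex numbers $v_{ij}$ with $|v_{ij}|=|z_{ij}|$ and $|\sum_jv_{ij}|=|\sum_jz_{ij}|$. To see this, choose them one at a time so that the partial sums have equal lengths. This is possible because, for $S\in\mathbb C$ and $\ell\ge0$, the modulus $|S+\ell e^{\ii\psi}|$ takes every value allowed by the triangle inequality. By \eqref{eq:M}, $V^*MV=\mathrm{tr}(XM)<0$. As $|v_{ij}|=|v_{ji}|$, the vector $V$ has the form used in \eqref{eq:MK} for some $\phi$ and $a$. Thus $a^*K_\phi a<0$.
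\end{proof}

\begin{lemma}\label{lem:agent}
Let $u^\circ,y^\circ\in\Ltwoe$ have a common period, and let $u^\circ y^\circ-\nu(u^\circ)^2$ have non-negative mean. Then $Hu^\circ=y^\circ$ for some $\nu$-IFP operator $H$.
\end{lemma}
\begin{proof}
Put $\nu^+:=\max\{\nu,0\}$, $\nu^-:=\nu^+-\nu\ge0$ and $z:=y^\circ-\nu^+u^\circ$. Define $J_u(T):=\langle u,z\rangle_T+\nu^-\|u\|_T^2$. By hypothesis $J_{u^\circ}$ is bounded below, so we can choose $\beta<\inf_TJ_{u^\circ}(T)\le0$. Let $T_u\le\infty$ be the first time at which $J_u$ equals $\beta$. Set $Hu:=\nu^+u+z$ before $T_u$, and $Hu:=\nu^+u$ afterwards. Then $H$ is causal, $Hu^\circ=y^\circ$, and
\[
\langle u,Hu\rangle_T-\nu\|u\|_T^2\ge J_u(\min\{T,T_u\})\ge\beta .
\]
\end{proof}

\begin{theorem}\label{thm:nec}
Let $\vartheta_{ij}(x)=\oa_{ij}x$, and consider any faithful protocol.
\begin{enumerate}
\item If (C1) fails, there are $\nu_i$-IFP agents that do not achieve IO consensus over ideal channels.
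\item If (C2) fails, there are $\nu_i$-IFP agents and pure delays for which IO consensus is not achieved.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we construct a noise-free solution on which $D^\top Y$ is periodic and non-zero, which contradicts \eqref{eq:io}. We use the following observation. If $K_\phi\not\succ0$, then, since $K_\phi+\delta D_\phi^*D_\phi\succ0$ for large $\delta$, this matrix has a null vector $a\ne0$ for some $\delta\ge0$. If $K_\phi\not\succcurlyeq0$, we may take $\delta>0$. The vectors
\begin{equation}\label{eq:null}
\mathsf u^0:=-D_\phi a,\qquad \mathsf y^0:=(\Xi+\delta I)\mathsf u^0
\end{equation}
then satisfy $D_\phi^*\mathsf y^0=\Lambda a\neq0$.

For 1), take $\phi=0$, a real $a$, and the constant gains $H_i=\nu_i+\delta$. By (F2), \eqref{eq:null} gives a solution with constant disagreement $\Lambda a$.

For 2), set $L_\phi:=D_\phi\Lambda^{-1}D_\phi^*\succcurlyeq0$. For $\mathsf y\in\mathbb C^n$, write $\mathsf u:=-L_\phi\mathsf y$ and
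\[
Q_i(\mathsf y):=\mathrm{Re}(\bar{\mathsf u}_i\mathsf y_i)-\nu_i|\mathsf u_i|^2 .
\]

\emph{Step 1: choice of phases.} Fix $\chi>\max\{0,\nu_1,\dots,\nu_n\}$. For each non-empty proper subset $\mathcal S\subset\mathcal N$, define $\eta^{\mathcal S}\in\mathbb C^n$ by
\[
\eta_i=1\ \ (i\notin\mathcal S),\qquad \eta_i=-\chi(L_\phi\eta)_i\ \ (i\in\mathcal S).
\]
Principal submatrices of $I+\chi L_\phi$ are positive definite, so $\eta^{\mathcal S}$ is unique and real-analytic in $\phi$.

At $\phi=0$, all its entries are positive. Otherwise, a minimal entry $\eta_i\le0$ has $i\in\mathcal S$ and satisfies $\eta_i=\chi\sum_{j\in\mathcal N_i}\oa_{ij}(\eta_j-\eta_i)\ge0$. It therefore vanishes together with all neighbouring entries. By connectivity the zeros spread outside $\mathcal S$, which is impossible.

Each of these finitely many analytic functions thus has a closed, nowhere dense zero set. By Lemma~\ref{lem:phase}, $K_\phi\not\succcurlyeq0$ on a non-empty open subset of $(0,2\pi)^p$. Fix $\phi$ in this subset so that no entry of any $\eta^{\mathcal S}$ vanishes.

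\emph{Step 2: choice of amplitudes.} Take \eqref{eq:null} with $\delta>0$. Then $\mathsf u^0=-L_\phi\mathsf y^0$ and $Q_i(\mathsf y^0)=\delta|\mathsf u_i^0|^2$. The set $\mathcal S:=\{i:\mathsf u^0_i=0\}$ is proper because $\mathsf y^0\ne0$. If it is non-empty, then for $i\in\mathcal S$ we have $\mathsf y^0_i=0$, and so
\[
Q_i(\mathsf y^0+\varepsilon\eta^{\mathcal S})=\varepsilon^2\chi^{-2}(\chi-\nu_i)|\eta_i^{\mathcal S}|^2>0 .
\]
For small $\varepsilon>0$, the other $Q_i$ remain positive. In either case, the open set on which all $Q_i$ are positive is non-empty. Choose $\mathsf y$ in it with $D^\top\mathsf y\ne0$, and put $y_i(t):=\mathrm{Re}(\mathsf y_ie^{\ii\omega t})$.

\emph{Step 3: choice of delays.} For $k\sim(i,j)$, apply (F3) with amplitude $\mathsf y_i$ at terminal $(i,j)$ and $e^{-\ii\phi_k}\mathsf y_j$ at terminal $(j,i)$. By (F1), we may advance the trajectory of terminal $(j,i)$ by $\phi_k/\omega$, after which it measures $y_j$. Since the messages are periodic, the two trajectories are now consistent with the pure delays
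\[
\tau_{ij}=\phi_k/\omega,\qquad\tau_{ji}=(2\pi-\phi_k)/\omega .
\]
Up to rms errors that vanish as $\omega\to0$, $v_{ij}$ is the sinusoid with amplitude $(\Lambda^{-1}D_\phi^*\mathsf y)_k$, and $v_{ji}$ is the one with $-e^{\ii\phi_k}$ times that amplitude.

The periodic input $u_i$ in \eqref{eq:u} therefore differs from $\mathrm{Re}(\mathsf u_ie^{\ii\omega t})$ by a vanishing rms error. The mean of $u_iy_i-\nu_iu_i^2$ tends to $Q_i(\mathsf y)/2>0$. For small $\omega$, Lemma~\ref{lem:agent} provides $\nu_i$-IFP agents with $H_iu_i=y_i$, which completes the solution.
\end{proof}

\begin{remark}
If the protocol is linear and the $v_{ij}$ in (F3) are sinusoids, the agents can be stable linear systems of order at most one. Indeed, any value with real part above $\nu_i$ is attained at $s=\ii\omega$ by a constant, by $\nu_i+c/(s+d)$ or by $\nu_i+cs/(s+d)$, with $c,d>0$. If (F3) holds without error at every frequency, then $\omega$ may be taken large, and the destabilising delays are arbitrarily small.
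\end{remark}

\subsection{Passivity Compensation over Imperfect Channels}\label{sec:suf}
We now construct a protocol that attains these limits, for all couplings in the sectors. Choose shares, a time constant $\tau_0>0$ and an impedance
\begin{equation}\label{eq:b}
b>\max_{(i,j)\in\mathcal E}\Big\{|\lambda_{ij}|+\frac12\Big(\frac1{\ua_{ij}}-\frac1{\oa_{ij}}\Big)\Big\}.
\end{equation}
Terminal $(i,j)$ of the \emph{wave link} has states $\xi_{ij}$ and $q_{ij}$. It sends $(q_{ij},\tilde y_{ij})$, receives copies $(\hat q_{ij},\hat y_{ij})$ of $(q_{ji},\tilde y_{ji})$, and computes
\begin{equation}\label{eq:link}
\begin{aligned}
\dot\xi_{ij}&=g_{ij}:=(\hat q_{ij}-\xi_{ij})/\tau_0,\\
v_{ij}&=(\tilde y_{ij}-g_{ij})/(b+R_{ij}),\\
\dot q_{ij}&=f_{ij}:=g_{ij}+2bv_{ij}.
\end{aligned}
\end{equation}
Here $f_{ij}$ and $g_{ij}$ are the outgoing and incoming waves. With $\zeta_{ij}:=\tilde y_{ij}-\hat y_{ij}$, the nonlinearity enters through
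\[
R_{ij}:=\lambda_{ij}+\frac12\Big(\frac{\zeta_{ij}}{\vartheta_{ij}(\zeta_{ij})}-\frac1{\oa_{ij}}\Big),
\]
and $R_{ij}:=\lambda_{ij}$ when $\zeta_{ij}=0$. These equations are explicit and need no monotonicity of $\vartheta_{ij}$. Whatever $\hat y_{ij}$ is,
\begin{equation}\label{eq:R}
R_{ij}\ge\lambda_{ij},\qquad|R_{ij}|<b .
\end{equation}

A \emph{channel with latency} $\tau_{ij}\ge0$ is described by a closed set $\mathcal T_{ij}\supseteq(-\infty,0]$ of sampling instants. Its gaps, that is, the components of its complement, have length at most $\tau_{ij}$. Let $\bar q_{ji}$ equal $q_{ji}$ on $\mathcal T_{ij}$ and interpolate linearly across the gaps. The channel delivers
\begin{equation}\label{eq:chan}
\hat q_{ij}(t)=\bar q_{ji}(t-\tau_{ij})+e_{ij}(t),
\end{equation}
and $\hat y_{ij}$ may be any measurable signal. The initial segment of $q_{ji}$ on $[-\tau_{ij},0]$ is taken to be absolutely continuous with square-integrable derivative. Any other square-integrable initial content can be absorbed into $e_{ij}$.

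Pure delays correspond to $\mathcal T_{ij}=\mathbb R$ and $e_{ij}=0$. The model also covers time-stamped packets with loss and varying transit times. If delivered packets are sent at most $h_1$ apart and travel for at most $h_2$, a receiver buffer realises \eqref{eq:chan} with $\tau_{ij}=h_1+h_2$.

The next lemma shows that the channel and the filter together dissipate energy in proportion to the squared error that they introduce. For $\tau\ge0$, define
\[
\gamma(\tau):=\frac{\tau_0^2}{4(\tau_0+\tau)^2}.
\]

\begin{lemma}\label{lem:channel}
For a channel with latency $\tau_{ij}$, there is a constant $c$, depending only on $\tau_0$ and the initial condition, such that for all $T\ge0$,
\begin{align*}
\|f_{ji}\|_T^2-\|g_{ij}\|_T^2\ge{}&\gamma(\tau_{ij})\|f_{ji}-g_{ij}\|_T^2\\&-6\tau_0^{-2}\|e_{ij}\|_T^2-c .
\end{align*}
\end{lemma}
\begin{proof}
Drop the indices. The gaps have length at most $\tau$, so the map $(f,e)\mapsto g$ is causal. We may therefore set $f$ and $e$ to zero after time $T$. It then suffices to prove the inequality on $[0,\infty)$, because $\|g\|\ge\|g\|_T$ and $\|f-g\|\ge\|f-g\|_T$.

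Let $\Pi$ be the orthogonal projection on $\Ltwo$ that replaces a signal by its mean on each gap. Let $h$ be the derivative of $\bar q(\cdot-\tau)$. Then $h(t+\tau)=(\Pi f)(t)$ for $t\ge0$, and so
\begin{equation}\label{eq:proj}
\|f\|^2=\|f-\Pi f\|^2+\|h\|^2-\|h\|_\tau^2 .
\end{equation}
Put $\epsilon:=e/\tau_0$ and $\eta:=(\bar q(\cdot-\tau)-\xi)/\tau_0$. Then $g=\eta+\epsilon$ and $\delta:=h-g=\tau_0\dot\eta$. As $h$ and $\epsilon$ have compact support, $\eta$ decays exponentially. Integrating $h^2-g^2=\delta^2+2\tau_0\eta\dot\eta+2\delta\epsilon$ gives
\[
\|h\|^2-\|g\|^2\ge\tfrac12\|\delta\|^2-2\|\epsilon\|^2-\tau_0\eta(0)^2 .
\]
Let $c:=\|h\|_\tau^2+\tau_0\eta(0)^2$ and
\[
S:=\|f-\Pi f\|^2+\tfrac12\|\delta\|^2+4\|\epsilon\|^2 .
\]
Together with \eqref{eq:proj}, this yields
\begin{equation}\label{eq:S}
\|f\|^2-\|g\|^2\ge S-6\|\epsilon\|^2-c .
\end{equation}
On the other hand,
\begin{align*}
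f(t)-g(t)={}&(f-\Pi f)(t)+\delta(t+\tau)\\
&+\eta(t+\tau)-\eta(t)+\epsilon(t+\tau)-\epsilon(t).
\end{align*}
Since $\|\eta(\cdot+\tau)-\eta\|\le\tau\|\dot\eta\|$, we obtain
\[
\|f-g\|\le\|f-\Pi f\|+(1+\tau/\tau_0)\|\delta\|+2\|\epsilon\| .
\]
The Cauchy--Schwarz inequality gives
\[
\|f-g\|^2\le\big(2+2(1+\tau/\tau_0)^2\big)S\le S/\gamma(\tau),
\]
and the claim follows from \eqref{eq:S}.
\end{proof}

\begin{theorem}\label{thm:suf}
Consider $\nu_i$-IFP agents joined by the wave links \eqref{eq:b}, \eqref{eq:link} over the channels \eqref{eq:chan}, with any couplings in the given sectors.
\begin{enumerate}
\item Suppose that (C1) holds and that the shares satisfy $M_i\succcurlyeq0$ for all $i$. Then IO consensus is achieved for all latencies. In particular, this is so under the distributed condition $M_i\succ0$ for all $i$.
\item Suppose that (C1) holds, and let $\kappa_0$ be the smallest eigenvalue of $K_0$. If the shares are arbitrary and
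\[
b>16\big(\|M\|+2\|M\|^2/\kappa_0\big),
\]
then IO consensus is achieved for all latencies up to $\tau_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau$ bound all latencies, with $\tau=\tau_0$ in case 2), and write $\gamma:=\gamma(\tau)$. Let $P$ be the orthogonal projection on $\mathbb R^{2p}$ given by $(PV)_{ij}=(v_{ij}+v_{ji})/2$. We first show that the smallest eigenvalue $\kappa$ of $M+\gamma bP$ is positive.

If $PV=0$, then \eqref{eq:MK} with $\phi=0$ gives $V^\top MV\ge\frac{\kappa_0}{2}|V|^2$. In case 1), $M$ and $P$ are therefore positive semi-definite with no common null vector, and $\kappa>0$. In case 2), put $V_s:=PV$ and $V_a:=V-V_s$. Then
\begin{align*}
V^\top(M+\gamma bP)V\ge{}&\tfrac{\kappa_0}{2}|V_a|^2-2\|M\||V_a||V_s|\\&+(\gamma b-\|M\|)|V_s|^2 .
\end{align*}
As $\gamma=1/16$, the bound on $b$ makes this form positive definite.

Next, define $x_{ij}:=\tilde y_{ij}-R_{ij}v_{ij}$. By \eqref{eq:link}, $f_{ij}=x_{ij}+bv_{ij}$ and $g_{ij}=x_{ij}-bv_{ij}$. Hence $4bx_{ij}v_{ij}=f_{ij}^2-g_{ij}^2$, and
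\begin{equation}\label{eq:mis}
f_{ji}-g_{ij}=b(v_{ij}+v_{ji})-(x_{ij}-x_{ji}).
\end{equation}
Let $Z$ have the entries $x_{ij}-x_{ji}$, $k\sim(i,j)$. Squaring \eqref{eq:mis} and summing over $\mathcal E$ gives $4b^2|PV|^2+2|Z|^2$. Applying Lemma~\ref{lem:channel} to every channel, we get
\begin{align}
\sum_{\mathcal E}\langle v_{ij},x_{ij}\rangle_T={}&\frac1{4b}\sum_{\mathcal E}\big(\|f_{ji}\|_T^2-\|g_{ij}\|_T^2\big)\nonumber\\
\ge{}&\gamma b\|PV\|_T^2+\frac{\gamma}{2b}\|Z\|_T^2\nonumber\\
&-\frac{3}{2b\tau_0^2}\|E\|_T^2-c_1,\label{eq:links}
\end{align}
where $c_1\ge0$ is determined by the initial condition.

The IFP inequalities and \eqref{eq:u} give
\[
\sum_{\mathcal E}\langle v_{ij},y_i\rangle_T+\sum_i\nu_i\|u_i\|_T^2\le-\sum_i\beta_i .
\]
Substituting $y_i=x_{ij}+R_{ij}v_{ij}-w_{ij}$, and using \eqref{eq:R} and \eqref{eq:M}, we obtain
\[
\sum_{\mathcal E}\langle v_{ij},x_{ij}\rangle_T+\langle V,MV\rangle_T\le\langle V,W\rangle_T-\sum_i\beta_i .
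\]
Combine this with \eqref{eq:links} and with $2\langle V,W\rangle_T\le\kappa\|V\|_T^2+\kappa^{-1}\|W\|_T^2$. With $c_2:=2c_1+2\sum_i|\beta_i|$, the result is
\begin{equation}\label{eq:final}
\kappa\|V\|_T^2+\frac\gamma b\|Z\|_T^2\le\frac{\|W\|_T^2}{\kappa}+\frac{3\|E\|_T^2}{b\tau_0^2}+c_2 .
\end{equation}
Finally, on each link,
\[
y_i-y_j=x_{ij}-x_{ji}+(R_{ij}v_{ij}-w_{ij})-(R_{ji}v_{ji}-w_{ji}).
\]
By \eqref{eq:R}, $\|D^\top Y\|_T\le\|Z\|_T+\sqrt2\,(b\|V\|_T+\|W\|_T)$. The Cauchy--Schwarz inequality and \eqref{eq:final} now give \eqref{eq:io} with
\begin{equation}\label{eq:rho}
\rho=\sqrt2+\sqrt{\Big(\frac b\gamma+\frac{2b^2}{\kappa}\Big)\Big(\frac1\kappa+\frac{3}{b\tau_0^2}\Big)}
\end{equation}
and $\sigma=\sqrt{(b/\gamma+2b^2/\kappa)c_2}$.
\end{proof}

If every $M_i\succcurlyeq\kappa_1I$ with $\kappa_1>0$, then $\kappa\ge\kappa_1$. The gain \eqref{eq:rho} is then bounded independently of the size of the network, and grows at most linearly with the latency. We next verify that the wave link realises the prescribed coupling.

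\begin{proposition}\label{prop:faithful}
The wave link has the following properties.
\begin{enumerate}
\item Over ideal channels and with the filter removed, so that $g_{ij}=f_{ji}$, it is the diffusive law \eqref{eq:diff}.
\item If the measurements are constant, $E=0$ and $\hat y_{ij}=\tilde y_{ji}$, then $v_{ij}-\vartheta_{ij}(\tilde y_{ij}-\tilde y_{ji})\in\Ltwo$ over any channels.
\item For $\vartheta_{ij}(x)=\oa_{ij}x$, it is faithful.
\end{enumerate}
\end{proposition}
\begin{proof}
1) By \eqref{eq:mis} for both directions, $v_{ij}=-v_{ji}$ and $x_{ij}=x_{ji}$. Hence $\zeta_{ij}=\tilde y_{ij}-\tilde y_{ji}=(R_{ij}+R_{ji})v_{ij}$. The sum $R_{ij}+R_{ji}$ is positive, and equals $\zeta_{ij}/\vartheta_{ij}(\zeta_{ij})$ when $\zeta_{ij}\ne0$. This gives \eqref{eq:diff}.

2) The $R_{ij}$ are constant, and \eqref{eq:link} gives
\begin{equation}\label{eq:refl}
f_{ij}=\Gamma_{ij}g_{ij}+(1-\Gamma_{ij})\tilde y_{ij},\quad\Gamma_{ij}:=\frac{R_{ij}-b}{R_{ij}+b}.
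\end{equation}
By \eqref{eq:R} and $R_{ij}+R_{ji}>0$, we have $0<\Gamma_{ij}\Gamma_{ji}<1$. So there are unique constant waves with $g_{ij}=f_{ji}$ in both directions, and by 1) they satisfy \eqref{eq:diff}. They form a trajectory with affine $q_{ij}$ and $\xi_{ij}$. The channel and the filter are linear, so Lemma~\ref{lem:channel} applies to deviations from this trajectory. It gives $\|\Delta g_{ij}\|_T^2\le\Gamma_{ji}^2\|\Delta g_{ji}\|_T^2+c$ in both directions. The deviations therefore lie in $\Ltwo$.

3) Property (F1) is clear, and (F2) was shown in 2). For (F3), note that $R_{ij}=\lambda_{ij}$. The complex amplitudes satisfy \eqref{eq:refl} and $g_{ij}=f_{ji}/(1+\ii\omega\tau_0)$, and those of $q_{ij}$ and $\xi_{ij}$ are $f_{ij}/(\ii\omega)$ and $g_{ij}/(\ii\omega)$. Since $|\Gamma_{ij}\Gamma_{ji}|<1$, the amplitudes of the waves are unique and continuous at $\omega=0$, where they satisfy \eqref{eq:diff}.
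\end{proof}

The distributed condition in Theorem~\ref{thm:suf} covers \eqref{eq:old} and the strict form of its weighted version \cite[Lemma 1]{SKS2}.

\begin{proposition}\label{prop:old}
Let $s_{ij}=s_{ji}>0$, and put $m_{ij}:=|\nu_i|\sum_{l\in\mathcal N_i\setminus\{j\}}s_{il}/s_{ij}$. Suppose that on every link
\[
\varepsilon_{ij}:=1/\oa_{ij}+\nu_i+\nu_j-m_{ij}-m_{ji}>0,
\]
which is \eqref{eq:old} when all $s_{ij}=1$. Then there are shares with $M_i\succ0$ for all $i$.
\end{proposition}
\begin{proof}
The numbers $\lambda_{ij}:=m_{ij}-\nu_i+\varepsilon_{ij}/2$ are shares. They satisfy $s_{ij}(\lambda_{ij}+\nu_i)>|\nu_i|\sum_{l\ne j}s_{il}$. With $S_i:=\mathrm{diag}\{s_{ij}\}$, the matrix $S_iM_iS_i$ is strictly diagonally dominant with positive diagonal, and hence positive definite.
\end{proof}

\begin{remark}
For positive shares, $M_i\succ0$ is the scalar test $1+\nu_i\sum_j1/\lambda_{ij}>0$. Equal shares give the condition of \cite{PM} on undirected graphs. Theorem 2 of \cite{SKS} is recovered in the situation of Proposition~\ref{prop:faithful}.1). There $PV=0$ and $Z=0$, so \eqref{eq:links} is trivial and the rest of the proof is unchanged. Taking $w_{ij}=(w_i-w_j)/2$ gives the bound of \cite{SKS} in terms of differences of the node noises $w_i$.
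\end{remark}

\begin{corollary}\label{cor:iff}
Let $\vartheta_{ij}(x)=\oa_{ij}x$. A faithful protocol that achieves IO consensus for all $\nu_i$-IFP agents exists
\begin{enumerate}
\item for all pure delays up to a given bound, if and only if (C1) holds;
\item for all pure delays, if and only if (C1) and (C2) hold.
\end{enumerate}
On a tree, (C1) implies (C2). If $\mathcal G$ has a cycle and some $\nu_i<0$, then (C2) fails once all gains are large enough.
\end{corollary}
\begin{proof}
The equivalences follow from Theorems~\ref{thm:nec} and~\ref{thm:suf} and Proposition~\ref{prop:faithful}. On a tree, $D_\phi=\Theta D\Theta'$ with diagonal unitary matrices $\Theta$ and $\Theta'$, found by moving outwards from a root. Thus $K_\phi$ is unitarily similar to $K_0$, and Lemma~\ref{lem:phase} applies. If there is a cycle, put $\phi_k=\pi$ on one of its links and $\phi_k=0$ elsewhere. Then $D_\phi^*$ is injective, so $D_\phi$ is surjective and $D_\phi^*\Xi D_\phi$ has a negative eigenvalue. The same holds for $K_\phi$ when $\Lambda$ is small.
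\end{proof}

\begin{remark}
The wave link has costs that \eqref{eq:diff} does not. Each agent must measure its own output, noise common to all agents appears in \eqref{eq:io}, and $q_{ij}$ grows linearly when the agreed value is non-zero. Moreover, the link leaves a common output undisturbed only when that output is constant. For a single design meant to work at all delays, the last cost cannot be avoided under (F1) and periodic messages. Suppose that a non-constant periodic common output admits a periodic trajectory with $V=0$. Advancing all terminals of one agent gives a delayed trajectory with $V=0$ and persistent disagreement, and Lemma~\ref{lem:agent} supplies the agents. See \cite{BM} for a related obstruction in linear networks.
\end{remark}

\begin{example}
Let $(\nu_1,\nu_2,\nu_3)=(-1,2,2)$, and let all upper sector bounds equal $\alpha$.

On the path $1$--$2$--$3$, condition \eqref{eq:old} requires $\alpha<1$. The identity in Section~\ref{sec:mot} shows that (C1) holds for every $\alpha$. The shares $\lambda_{12}=1$ and $\lambda_{32}=-2$ give $M_1=M_3=0$ and
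\[
M_2=\begin{bmatrix}1+1/\alpha&2\\2&4+1/\alpha\end{bmatrix}\succ0 .
\]
Theorem~\ref{thm:suf} therefore gives IO consensus for every gain and all latencies. Slightly increasing $\lambda_{12}$ and $\lambda_{32}$ makes all three matrices positive definite, so the distributed test also holds for every gain. The negative share passes the surplus of agent 3 towards agent 1.

On the triangle, \eqref{eq:old} requires $\alpha<1/2$, while (C1) again holds for every $\alpha$. By convexity and symmetry, (C2) can be tested with $\lambda_{12}=\lambda_{13}$ and $\lambda_{23}=\lambda_{32}=1/(2\alpha)$. The condition $M_1\succcurlyeq0$ means $\lambda_{12}\ge2$, and the best choice $\lambda_{12}=2$ gives
\[
M_2=\begin{bmatrix}1/\alpha&2\\2&2+1/(2\alpha)\end{bmatrix}.
\]
Thus (C2) holds exactly for $\alpha\le(1+\sqrt3)/4\approx0.683$. Up to this gain, one wave link design tolerates all latencies. Above it, every faithful protocol fails for some agents and delays, although any given bound on the latency can still be met.
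\end{example}

\section{Conclusion}\label{sec:con}
We extended passivity compensation for scalar IFP agents on undirected graphs to channels with delay, buffered sampling, packet loss and noise. Wave links with the prescribed steady-state coupling achieve IO consensus for all latencies under a distributed condition weaker than \eqref{eq:old}, and for any known latency bound under the delay-free condition (C1). For linear couplings and faithful protocols, (C1) is exact for bounded delays, and (C1) with (C2) is exact for arbitrary delays. The converse does not cover protocols that escape (F1) or (F3), for instance by measuring the delay with unbounded clocks and retuning the link.

\end{document}
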